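# A Sharp Cubic Law for Coupling from the Past in Entry-Exit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Stachurski gave an algorithm that draws exactly from the stationary distribution of Hopenhayn's entry-exit model. Their bound on how far it must look into the past is exponential in firm lifetimes. We determine the worst case. Suppose that productivity is bounded and stochastically monotone and that the exit threshold is fixed. Let entrants fail at once with probability $p\in(0,1)$, let $m$ be their mean lifetime, and let $H<\infty$ be the mean time to failure of the best firm. The expected look-back time is at most $1+2H+Hm^2/(2p)$. As $m\to\infty$ it is at most $(1/6+o(1))Hm^2/p$, and we identify its worst possible limit distribution. A model with deterministic aging attains both limits. For fixed $p$ and long lifetimes, when two or more firms share the incumbent shocks, no sampler that learns the dynamics from random draws can improve the worst-case number of draws by more than a constant factor, even if a small error is allowed.

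*Keywords:* Simulation, firm dynamics, coupling from the past, lower bounds

*Journal of Economic Literature Classifications:* C61, C63

## 1 Introduction

Quantitative work with the entry-exit model of Hopenhayn (1992) rests on its stationary distribution, which is rarely available in closed form. Kamihigashi and Stachurski (2013, 2015) showed how to draw from it without error, by adapting the coupling from the past (CFTP) method of Propp and Wilson (1996). Their algorithm generates shocks further and further into the past until they determine the present state. The number $T^*$ of periods required is the basic measure of its cost.

Proposition 3.1 of Kamihigashi and Stachurski (2013) shows that $T^*$ has a geometric tail. The proof waits for a run of $n$ entrants who all fail immediately, where $n$ is long enough for the best firm to fail as well. If an entrant fails immediately with probability $p$, the resulting guarantee is on a time scale of at least $np^{-n}$ periods. This leaves open whether the algorithm can really be so slow when firms are long lived.

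In this paper we find out how far the bound can be improved. Throughout, productivity is bounded and monotone, the threshold is given, and $0<p<1$. The relevant time scale is $K=Hm^2/p$, where $m$ is the mean lifetime of an entrant and $H$ is the mean time to failure of the best firm. We show that $\mathbb ET^*\le 1+2H+K/2$ in every model. As $m\to\infty$, the best constant in front of $K$ is $1/6$ and the best geometric rate is $\exp(-\pi^2/K)$. The distribution of $T^*/K$ is asymptotically dominated by a rescaled squared Kolmogorov law. One family of models attains all three limits.

We then ask whether another algorithm could do better. Suppose that $N\ge2$ firms face the same incumbent shocks, and that these shocks can only be drawn at random. For fixed $p$ and long lifetimes, every sampler needs order $K\log N$ draws in the worst case, and the algorithm of Kamihigashi and Stachurski achieves this order. The second firm is essential: for one firm, an approximate draw costs only order $H$.

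Cubic time scales are known in the convergence theory of regenerative chains. Baxendale (2005) bounded convergence rates in terms of drift and minorization data, and showed by example that the rate can be inversely cubic in the cycle length. See also Bednorz (2013) and Jerison (2019, section 1.6). Our extremal model is Baxendale's chain. These results concern the marginal distribution of one chain. They do not bound $T^*$, which depends on a continuum of paths driven by the same shocks.

The limit law is also known in another setting. Zhou (2008) computed it as the coalescence time of Brownian motions on a circle, and Cox (1989) studied the corresponding random walks. The point of our main theorem is that this law bounds *every* monotone entry-exit model with long lifetimes. Our first bound adapts the martingale variance argument for voter models (Aldous and Fill, 2002, chapter 14). The sharp constant needs a further estimate, which uses monotonicity and Harris's (1960) inequality. The lower bound for all samplers combines a complex eigenfunction, as in Wilson (2003), with a perturbation too rare to be observed, as in Asmussen, Glynn and Thorisson (1992).

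Section 2 describes the model and the algorithm. Section 3 states the results, section 4 concludes, and section 5 contains the proofs.

## 2 Preliminaries

### 2.1 The Model

Productivity takes values in $S:=[0,1]$, and $x\in(0,1)$ is the exit threshold. An incumbent with productivity $\phi$ draws its next value from the distribution function $F(\cdot\,|\,\phi)$. As in Kamihigashi and Stachurski (2013), this is simulated as $g(\phi,U):=F^{-1}(U\,|\,\phi)$ with $U$ uniform. A firm below $x$ is replaced by an entrant with productivity $Z$ drawn from $\nu$. One period is thus described by the map

$$h(\phi,U,Z):=g(\phi,U)\mathbb 1\{\phi\ge x\}+Z\,\mathbb 1\{\phi<x\}.$$

Let $Q$ be its stochastic kernel. Let $\sigma$ be the number of periods that an incumbent starting at $1$ takes to fall below $x$, and put

$$H:=\mathbb E\sigma,\qquad p:=\nu([0,x)),\qquad q:=1-p.$$

**Assumption 2.1.** $F$ is decreasing in its second argument, $H<\infty$, and $0<p<1$.

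This is implied by the assumptions of Kamihigashi and Stachurski (2013), and we maintain it throughout. It makes $g$ nondecreasing in both arguments.

Let $m$ be the mean lifetime of an entrant, counting the final period spent below $x$. By monotonicity, $m\le1+qH$. The unique stationary distribution $\mu$ of $Q$ is the expected occupation measure of one entrant divided by $m$. In particular, $\mu([0,x))=1/m$. We write

$$\kappa:=m^2/p,\qquad K:=H\kappa .$$

### 2.2 The Algorithm

It is convenient to index shocks by their distance into the past. Let $(U_t,Z_t)_{t\ge1}$ be IID with independent components, where the $t$-th pair takes the state from date $-t$ to date $-t+1$. Let $\mathscr F_t$ be generated by the first $t$ pairs. Set $g_t:=g(\cdot,U_t)$ and $h_t:=h(\cdot,U_t,Z_t)$, and define

$$G_t:=h_1\circ\cdots\circ h_t,\qquad C_t:=G_{t-1}(Z_t),$$

with $G_0$ the identity. Thus $C_t$ is the state at date zero of any path that is below $x$ at date $-t$. Let $e_0:=0$ and

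$$e_t(\phi):=\begin{cases}t&\text{if }\phi<x,\\ e_{t-1}(g_t(\phi))&\text{if }\phi\ge x,\end{cases}\qquad \ell_t:=e_t(1).$$

A firm with productivity $\phi$ at date $-t$ first falls below $x$ at date $-e_t(\phi)$. The value $e_t(\phi)=0$ means that this does not happen before date zero. When $\ell_t\ge1$, put

$$\Lambda_t:=\{C_j:\ell_t\le j\le t\}.$$

This finite set contains $G_t(S)$. The algorithm stops at

$$T^*:=\min\{t:\ell_t\ge1\text{ and }\Lambda_t\text{ is a singleton}\}$$

and returns the element of $\Lambda_{T^*}$, which has distribution $\mu$. This is the $T^*$ of Kamihigashi and Stachurski (2013), whose $\sigma_t$ equals $t-\ell_t$.

## 3 Running Time

### 3.1 A Polynomial Bound

**Theorem 3.1.** *Under assumption 2.1,*

$$\mathbb ET^*\le1+2H+\frac K2\qquad\text{and}\qquad \mathbb P\{T^*>t\}\le2^{-\lfloor t/(7K)\rfloor}\quad(t\in\mathbb N).$$

To see why, think of the possible outputs as candidates in an election. The $\mu$-measure of the initial conditions that lead to a given candidate is a martingale in $t$. Each change in the sequence $C_1,C_2,\ldots$ accounts for variance of at least $1/\kappa$ in the shares of two candidates. Since shares are bounded, there are at most $\kappa/2$ changes on average after an initial phase. Each change delays termination by at most $H$ periods on average.

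The proof also shows that $\mathbb P\{T^*>t\}$ is submultiplicative. Hence the best geometric rate for a given model,

$$\gamma^*:=\lim_{t\to\infty}\mathbb P\{T^*>t\}^{1/t}=\inf_{t\ge1}\mathbb P\{T^*>t\}^{1/t},$$

is well defined.

### 3.2 The Worst Case

For $n\ge2$, the *aging model* is given by

$$x=1/n,\qquad g(\phi,u)=\max\{\phi-1/n,0\},\qquad \nu=p\delta_0+q\delta_1 .$$

An entrant either fails immediately or starts at the top and declines at a constant rate. Here $H=n$ and $m=1+qn$, so $K$ equals

$$K_n:=n(1+qn)^2/p .$$

For $n=40$ and $p=0.2$, theorem 3.1 gives $\mathbb ET^*<1.1\times10^5$, while the time scale of the earlier bound exceeds $10^{28}$.

For $s>0$ define

$$\Psi(s):=2\sum_{k\ge1}(-1)^{k-1}e^{-\pi^2k^2s}.$$

This is the tail function of $2W^2/\pi^2$, where $W$ has the Kolmogorov distribution. Its integral over $(0,\infty)$ is $1/6$.

**Theorem 3.2.**

*(a) Along any sequence of models satisfying assumption 2.1 with $m\to\infty$, and for every $s>0$,*

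$$\limsup\mathbb P\{T^*>sK\}\le\Psi(s),\qquad \limsup\frac{\mathbb ET^*}{K}\le\frac16,\qquad \limsup K\ln\gamma^*\le-\pi^2 .$$

*(b) For the aging models with fixed $p\in(0,1)$ and $n\to\infty$, all three limits exist and the inequalities are equalities. The same is true of a sequence of models with the same $p$ and $H=n$ in which $\nu$ has full support.*

Part (a) allows $p$ to vary along the sequence and places no upper bound on $H/m$. The last sentence of (b) shows that the bounds cannot be improved under the stronger assumptions of Kamihigashi and Stachurski (2013).

Fix $p$, and let $\mathscr M_n$ be the class of models satisfying assumption 2.1 with this $p$ and with $H\le n$.

**Corollary 3.1.** *As $n\to\infty$,*

$$\sup_{\mathscr M_n}\mathbb ET^*=(1+o(1))\,\frac{(1-p)^2}{6p}\,n^3 .$$

The constant comes from the following fact. In the aging model, the sequence $C_t$ switches to or from an undecided candidate twice every $H$ periods, because the candidate's supporters form an arc with two ends. A general model has no such circle, and a single switch can keep the algorithm running. We show that monotonicity makes this situation unstable: it quickly produces another switch, or else it has a fair chance of deciding the candidate's fate. Asymptotically, therefore, no model has fewer than two switches every $H$ periods.

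### 3.3 Other Algorithms

Now interpret $U_t$ as an industry-wide shock. Consider $N$ copies of the process that share the sequence $U_t$ and have independent entrant draws. Run the algorithm for each copy with the shared shocks. When all copies have terminated, the joint map is constant. By the usual CFTP argument, the output is an exact draw from the unique stationary distribution $\Pi_N$ on $S^N$.

A *sampler* is an algorithm that is told $x$, $\nu$ and $N$ and has unlimited computation and randomness of its own. It learns about $F$ only through *calls*. Each call reveals a fresh uniform $U$ together with the entire map $g(\cdot,U)$. The sampler cannot choose $U$. We measure error in total variation, meaning the largest difference in the probability of an event.

**Theorem 3.3.** *Fix $p\in(0,1)$.*

*(a) On every model in $\mathscr M_n$, the algorithm above draws exactly from $\Pi_N$ with at most $7K_n(\log_2N+3)$ expected calls.*

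*(b) There is an $n_0(p)$ such that the following holds for all $n\ge n_0(p)$ and $N\ge2$. If the output of a sampler is within $1/20$ of $\Pi_N$ on every model in $\mathscr M_n$, then on the aging model it makes at least $K_n\ln N/3000$ expected calls.*

The obstacle is a rare recession that wipes out all incumbents. Their replacements then age together, and the resulting correlation remains visible in a sample of $N$ firms for order $K_n\ln N$ periods. A sampler must draw enough shocks to rule out recessions of this frequency.

Part (b) fails for $N=1$, by the shift-coupling argument of Aldous and Thorisson (1993). A stationary path contains a new entrant within $H+1$ periods on average, and from then on it is a path started from $\nu$. Hence $t^{-1}\sum_{k<t}\nu Q^k$ is within $(H+1)/t$ of $\mu$, and $20(n+1)$ calls suffice for error $1/20$. Even for $N=1$, however, changing the coupling gains at most a factor of $\pi^2/3$ asymptotically in the worst case.

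**Proposition 3.1.** *Fix $p$. In the aging model, CFTP based on any IID random maps with kernel $Q$ has expected look-back time at least $(1-o(1))K_n/(2\pi^2)$ as $n\to\infty$.*

## 4 Conclusion

For bounded monotone entry-exit models with a given probability $p\in(0,1)$ of immediate failure, the worst-case look-back time of the algorithm is cubic in the lifetime of the best firm. We found its leading constant, its geometric rate and its limit distribution. With shared shocks and at least two firms, the cubic order is unavoidable for any sampler that relies on random draws of the dynamics. These are worst-case statements, and a particular model may coalesce much faster. They count shocks rather than arithmetic operations, and they do not cover $p=0$.

## 5 Proofs

Throughout, "time" refers to the index $t$ of the filtration $\mathscr F_t$.

### 5.1 The Polynomial Bound

Let $T_0:=\min\{t:\ell_t\ge1\}$. For $1\le j\le t$ put

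$$Y_{j,t}:=\{\phi\in S:e_t(\phi)<j\},\qquad L_j:=\#\{t\ge j:\ell_t<j\}.$$

An *upper set* is a subset of $S$ of the form $[c,1]$ or $(c,1]$, possibly empty.

**Lemma 5.1.** *The sequence $\ell_t$ is nondecreasing. For $t\ge T_0$ we have $G_t(\phi)=C_{e_t(\phi)}\in\Lambda_t$ for all $\phi$, and $\Lambda_{t+1}\subset\Lambda_t$. The sets $Y_{j,t}$ are upper sets, with*

$$Y_{j,j}=[x,1],\qquad Y_{j,t+1}=[x,1]\cap g_{t+1}^{-1}(Y_{j,t}).\tag{1}$$

*For each finite stopping time $\tau\ge1$, the variable $L_\tau$ is independent of $\mathscr F_\tau$ and distributed as $\sigma$.*

*Proof.* By induction, $e_t$ is nonincreasing in $\phi$, and $G_t(\phi)=C_{e_t(\phi)}$ whenever $e_t(\phi)\ge1$. Hence $\ell_{t+1}=e_t(g_{t+1}(1))\ge\ell_t$. For $t\ge T_0$ we also get $C_{t+1}=G_t(Z_{t+1})\in\Lambda_t$, so the sets $\Lambda_t$ decrease. Equation (1) follows from the definition of $e_t$.

Finally, $L_j>k$ holds exactly when a firm started at $1$ stays in $[x,1]$ under the successive maps $g_{j+k},\ldots,g_{j+1}$. This event is independent of $\mathscr F_j$ and has probability $\mathbb P\{\sigma>k\}$. Conditioning on the value of $\tau$ completes the proof. $\square$

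Call $j\ge2$ a *switch* if $C_j\ne C_{j-1}$. Call it a *flip of $a$* if exactly one of $C_{j-1},C_j$ equals $a$. An index $j$ is *alive at $t$* if $\ell_t<j\le t$. Thus $j$ is alive for $L_j$ periods, and it is alive at $t\ge j$ exactly when $Y_{j,t}\ne\emptyset$. No index $j\le\tau$ is alive at or after time $\tau+L_\tau$.

Let $\tau\ge T_0$ be a finite stopping time and let $a$ be $\mathscr F_\tau$-measurable. For $t\ge\tau$ define

$$w_t:=\mu\{\phi:G_t(\phi)=a\},\qquad r_t:=\mathbb P\{t+1\text{ is a flip of }a\mid\mathscr F_t\}.$$

**Lemma 5.2.** *We have $w_{t+1}-w_t=\xi_{t+1}+\zeta_{t+1}$, where, given $\mathscr F_t$, the two terms are centered functions of $Z_{t+1}$ and $U_{t+1}$ respectively. Moreover,*

$$|\xi_{t+1}|\le1/m,\qquad \mathbb E[\xi_{t+1}^2\mid\mathscr F_t]\ge r_t/\kappa .$$

*Proof.* Since $\mu Q=\mu$, the process $w_t$ is a martingale. Since $\mu([0,x))=1/m$,

$$w_{t+1}=\frac1m\mathbb 1\{G_t(Z_{t+1})=a\}+\mu\{\phi\ge x:G_t(g_{t+1}(\phi))=a\}.$$

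Let $\xi_{t+1}$ and $\zeta_{t+1}$ be these two terms minus their conditional means. The first has conditional variance $r_t(1-r_t)/m^2$. If $Z_{t+1}<x$ then $C_{t+1}=C_t$, so $1-r_t\ge p$. $\square$

*Proof of theorem 3.1.* Apply lemma 5.2 to each $a\in\Lambda_{T_0}$. The sum of the squares of the corresponding martingales is at most one. Its conditional expected increment at time $t$ is at least the sum of the corresponding $r_t$, divided by $\kappa$. Each switch after $T_0$ is a flip of exactly two elements of $\Lambda_{T_0}$. Hence the expected number of switches after $T_0$ is at most $\kappa/2$.

For $t\ge T_0+L_{T_0}$, at least $|\Lambda_t|-1$ switches are alive, and all of them come after $T_0$. Whether $j$ is a switch after $T_0$ is determined by $\mathscr F_j$. By lemma 5.1,

$$\mathbb E\sum_{t\ge T_0+L_{T_0}}(|\Lambda_t|-1)\le H\kappa/2=K/2 .$$

Let $\rho_k:=\min\{t\ge T_0:|\Lambda_t|\le k\}$. Since $T_0=1+L_1$, we obtain

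$$\mathbb E\rho_k\le1+2H+\frac K{2k}.\tag{2}$$

The case $k=1$ is the first claim.

Now use primes for quantities built from the shifted shocks $(U_{s+j},Z_{s+j})_{j\ge1}$. If $\ell'_t\ge1$, then $\ell_{s+t}=s+\ell'_t$ and $\Lambda_{s+t}=G_s(\Lambda'_t)$. Hence $T^*\le s+T^{*\prime}$, and independence gives

$$\mathbb P\{T^*>s+t\}\le\mathbb P\{T^*>s\}\,\mathbb P\{T^*>t\}.$$

Since $1\le H\le K$, we have $\mathbb ET^*\le7K/2$. Therefore $\mathbb P\{T^*>\lfloor7K\rfloor\}\le1/2$, and the second claim follows. $\square$

### 5.2 Two Flips per Lifetime

Fix $\epsilon\in(0,1]$ and suppose that $H\ge1/\epsilon$. Put

$$b:=\lceil\epsilon H\rceil\le2\epsilon H,\qquad d:=\lceil2/\epsilon\rceil,\qquad \delta:=\tfrac12(\epsilon/4)^d .$$

For a nonempty upper set $y\subset[x,1]$, let $\mathbb P_y$ refer to the process $Y_0=y$, $Y_{i+1}=[x,1]\cap g_{i+1}^{-1}(Y_i)$. Define

$$R_k:=\{Z_{i+1}\notin Y_i\text{ for }0\le i<k\}.$$

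We use Harris's inequality: two events that are decreasing in the same independent real random variables are nonnegatively correlated.

**Lemma 5.3.** *If $\mathbb P_y(R_b)\ge1/2$, then $\mathbb P_y(R_{db}\cap\{Y_{db}=\emptyset\})\ge\delta$.*

*Proof.* Each $Y_i$ is an upper set that increases with $y$ and with every $U_j$. Hence $R_k$, $\{Y_k\subset y\}$ and $\{Y_k=\emptyset\}$ are decreasing in all the shocks.

Let $\beta:=\mathbb P_y\{Y_b\supset y\}$. By monotonicity and the Markov property,

$$\mathbb P\{\sigma>ib\}=\mathbb P_{[x,1]}\{Y_{ib}\ne\emptyset\}\ge\mathbb P_y\{Y_{ib}\supset y\}\ge\beta^i .$$

Thus $H\ge b\sum_{i\ge1}\beta^i$, which gives $1-\beta\ge b/(H+b)\ge\epsilon/2$. Any two upper sets are nested, so $\mathbb P_y\{Y_b\subset y\}\ge\epsilon/2$. Harris's inequality now yields

$$\mathbb P_y(R_b\cap\{Y_b\subset y\})\ge\epsilon/4 .$$

This event only becomes more likely if the initial set is replaced by a subset of $y$. Applying it to $d$ successive blocks gives $\mathbb P_y(R_{db})\ge(\epsilon/4)^d$. Since $db\ge2H$, we also have $\mathbb P_y\{Y_{db}=\emptyset\}\ge\mathbb P\{\sigma\le2H\}\ge1/2$. A second application of Harris's inequality finishes the proof. $\square$

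For $t\ge T_0$, let $B_t$ be the number of flips of $a$ alive at $t$. Say that $a$ is *settled* at $t$ if $B_t=0$. This means that $a\notin\Lambda_t$ or $\Lambda_t=\{a\}$, so $a$ remains settled afterwards. Fix an integer $M\ge(1/2+d/\delta)/\epsilon$ that depends only on $\epsilon$.

**Lemma 5.4.** *Let $\tau\ge T_0$ be a finite stopping time and let $a$ be $\mathscr F_\tau$-measurable. Let $\tau'$ be the first $t\ge\tau$ such that $a$ is settled at $t$ or has $M$ flips in $(\tau,t]$. Then*

$$\mathbb E[\tau'-\tau\mid\mathscr F_\tau]\le(\tfrac12+3\epsilon)MH,\qquad \mathbb E[(\tau'-\tau)^2\mid\mathscr F_\tau]\le32M^2H^2 .$$

*Proof.* All expectations are conditional on $\mathscr F_\tau$. Since $B_t\ge1$ for $\tau\le t<\tau'$,

$$2(\tau'-\tau)=\sum_{\tau\le t<\tau'}\min\{B_t,2\}+\#\{t\in[\tau,\tau'):B_t=1\}.\tag{3}$$

Flips up to time $\tau$ contribute at most $2L_\tau$ to the first term. There are at most $M-1$ flips $j\in(\tau,\tau')$, each contributing at most $L_j$. The first term therefore has expectation at most $(M+1)H$.

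For the second term, suppose that $B_t=1$. Let $j$ be the living flip and put $y:=Y_{j,t}$. The indicator $\mathbb 1\{C_i=a\}$ takes one value for $\ell_t\le i<j$ and the other for $j\le i\le t$. Since $C_{t+1}=C_{e_t(Z_{t+1})}$, the index $t+1$ is a flip exactly when $Z_{t+1}\in Y_{j,t}$. The same reasoning applies at later times until a flip occurs. By (1), the conditional probability of no flip in $(t,t+k]$ is thus $\mathbb P_y(R_k)$. If in addition $Y_{j,t+k}$ is empty, then $a$ is settled at $t+k$.

We cover the times counted in the second term by disjoint *trials*. Each trial starts at the first time $t<\tau'$ with $B_t=1$ that is not already covered, and is of one of two types.

- If $\mathbb P_y(R_b)<1/2$, the trial covers $b$ periods. It succeeds if there is a flip in $(t,t+b]$, which has conditional probability above $1/2$.
- Otherwise it covers $db$ periods. It succeeds if $a$ is settled at $t+db$, which has conditional probability at least $\delta$ by lemma 5.3.

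At most $M$ trials of the first type and one of the second can succeed. The expected numbers of trials are therefore at most $2M$ and $1/\delta$. So the second term in (3) has expectation at most

$$2Mb+db/\delta\le4\epsilon MH+2dH/\delta .$$

The first claim follows from the choice of $M$.

For the second claim, note that $(\tau'-\tau)^2\le2\sum_{t\ge\tau}(\tau'-t)^+$. On $\{\tau\le t<\tau'\}$, the first claim applied at time $t$ gives $\mathbb E[\tau'-t\mid\mathscr F_t]\le4MH$. Summing over $t$ gives the bound $2(4MH)^2$. $\square$

### 5.3 The Sharp Upper Bound

Consider a Brownian motion with variance $2$ per unit time started at $w\in[0,1]$. Let $v(w,u)$ be the probability that it first leaves $(0,1)$ at the point $1$, and does so after time $u$. For $u>0$, the standard eigenfunction expansion is

$$v(w,u)=\sum_{k\ge1}\frac{2(-1)^{k-1}}{\pi k}\sin(\pi kw)\,e^{-\pi^2k^2u}.$$

All derivatives are bounded on $[0,1]\times[\eta,\infty)$ for each $\eta>0$. Since $v_{ww}=v_u\le0$, the function $v$ is concave in $w$. Also $v(0,u)=0$ and $v_w(0,u)=\Psi(u)$, so

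$$v(w,u)\le w\Psi(u).\tag{4}$$

Let $\rho\ge T_0$ be a finite stopping time and let $a$ be $\mathscr F_\rho$-measurable. Let $J$ be the total number of flips of $a$ after $\rho$. Say that $a$ *wins* if it is the output of the algorithm.

**Lemma 5.5.** *For $0<s<s'$,*

$$\mathbb P\{a\text{ wins},\ J>2s'\kappa\mid\mathscr F_\rho\}\le w_\rho\Psi(s)+o(1)\qquad(m\to\infty),$$

*where the error is bounded by a quantity depending only on $s$, $s'$ and $m$.*

*Proof.* We condition on $\mathscr F_\rho$ throughout. Put $\beta:=(s'-s)/3$, fix $0<\eta\le\min\{\beta,1\}$, and take $m^{-2}\le\eta$. Define

$$\theta_t:=\frac12\sum_{\rho\le i<t}\mathbb E[\xi_{i+1}^2\mid\mathscr F_i],\qquad \tau:=\inf\{t:\theta_t\ge s\}.$$

The increments of $\theta$ are predictable and at most $m^{-2}$, so $\theta_t\le s+\eta$ for $t\le\tau$. For $\rho\le t\le\tau$ put $X_t:=v(w_t,s+2\eta-\theta_t)$.

Take $t<\tau$ and write $\Delta:=\theta_{t+1}-\theta_t$ and $u:=s+2\eta-\theta_{t+1}\ge\eta$. Averaging over $U_{t+1}$ and using concavity removes $\zeta_{t+1}$. Next, $\xi_{t+1}$ has conditional mean zero, variance $2\Delta$, and third absolute moment at most $2\Delta/m$. Taylor's theorem gives constants $c,c'$ depending only on $\eta$ with

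$$\begin{aligned}\mathbb E[X_{t+1}\mid\mathscr F_t]&\le\mathbb E[v(w_t+\xi_{t+1},u)\mid\mathscr F_t]\\&\le v(w_t,u)+\Delta v_{ww}(w_t,u)+c'\Delta/m\\&\le v(w_t,u+\Delta)+c\Delta/m=X_t+c\Delta/m .\end{aligned}$$

We have $X_t\ge0$ and $X_\tau\ge v(w_\tau,2\eta)$. Optional stopping and (4) therefore yield

$$\mathbb E[v(w_\tau,2\eta);\tau<\infty]\le w_\rho\Psi(s)+c(s+1)/m .\tag{5}$$

The bounded martingale $w_t$ converges to $\mathbb 1\{a\text{ wins}\}$. On $\{\tau<\infty\}$, the conditional probability that $a$ wins is thus $w_\tau$, and $2\mathbb E[\theta_\infty-\theta_\tau\mid\mathscr F_\tau]\le w_\tau(1-w_\tau)$. By Markov's inequality,

$$\mathbb P\{a\text{ wins},\ \theta_\infty>s+2\beta\mid\mathscr F_\tau\}\le\psi(w_\tau),\qquad \psi(w):=\min\Big\{w,\frac{1-w}{2\beta}\Big\}.$$

As $\eta\downarrow0$, we have $v(w,2\eta)\uparrow w$ for $w<1$, while $\psi(1)=0$. By Dini's theorem,

$$\omega(\eta):=\sup_w\,(\psi(w)-v(w,2\eta))^+\to0 .$$

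Combining this with (5),

$$\mathbb P\{a\text{ wins},\ \theta_\infty>s+2\beta\}\le w_\rho\Psi(s)+c(s+1)/m+\omega(\eta).$$

It remains to compare $J$ with $\theta_\infty$. Lemma 5.2 gives $\sum_{i\ge\rho}r_i\le2\kappa\theta_\infty$. Sum the martingale differences $\mathbb 1\{i+1\text{ is a flip}\}-r_i$ over those $i\ge\rho$ for which $r_\rho+\cdots+r_i\le2\kappa(s+2\beta)$. This sum has variance at most $2\kappa s'$. On the event $\{\theta_\infty\le s+2\beta,\ J>2s'\kappa\}$ it exceeds $2\beta\kappa$. By Chebyshev's inequality, that event has probability at most $s'/(2\beta^2\kappa)$. Since $\kappa\ge m^2$, the lemma follows on letting $m\to\infty$ and then $\eta\downarrow0$. $\square$

*Proof of theorem 3.2(a).* Fix $0<s_1<s_2<s$, and choose $\epsilon\in(0,1]$ with $s_3:=(1+7\epsilon)s_2<s$. Since $H\ge m-1\to\infty$, lemma 5.4 eventually applies. Fix $k$, let $\rho:=\rho_k$, and take $a\in\Lambda_\rho$.

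Set $\tau_0:=\rho$ and $\tau_{i+1}:=\tau_i'$ as in lemma 5.4, and let $I:=\lfloor2s_2\kappa/M\rfloor+1$. If $J\le2s_2\kappa$, then $a$ is settled at $\tau_I$. If $a$ also wins, then $T^*\le\tau_I$.

By lemma 5.4, the conditional means of the $I$ increments $\tau_{i+1}-\tau_i$ sum to at most $(1+6\epsilon)s_2K+O(K/\kappa)$. The sum of the centered increments has variance at most $32IM^2H^2=O(K^2/\kappa)$. The implied constants depend only on $s_2$ and $\epsilon$. Chebyshev's inequality gives

$$\mathbb P\{a\text{ wins},\ J\le2s_2\kappa,\ T^*-\rho>s_3K\mid\mathscr F_\rho\}=O(1/\kappa).$$

Add the bound of lemma 5.5 for the pair $s_1<s_2$, and sum over $a\in\Lambda_\rho$. There are at most $k$ such values, one of them wins, and their shares $w_\rho$ sum to one. Hence

$$\limsup\mathbb P\{T^*-\rho>s_3K\}\le\Psi(s_1).$$

By (2) and $(1+2H)/K\le3/m^2\to0$,

$$\limsup\mathbb P\{T^*>sK\}\le\Psi(s_1)+\frac1{2k(s-s_3)}.$$

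Letting $k\to\infty$ and then $s_1\uparrow s$ proves the first inequality.

The second follows by integration, since theorem 3.1 supplies an integrable bound on $\mathbb P\{T^*>sK\}$. For the third, $\gamma^*\le\mathbb P\{T^*>sK\}^{1/\lfloor sK\rfloor}$ gives $\limsup K\ln\gamma^*\le s^{-1}\ln\Psi(s)$. The right side tends to $-\pi^2$ as $s\to\infty$. $\square$

### 5.4 The Lower Bounds

In the aging model, identify the state $k/n$ with the point $k$ of the cycle $\{0,\ldots,n\}$. The map $h_t$ sends $k\ge1$ to $k-1$. It sends $0$ to $n$ with probability $q$ and to $0$ with probability $p$.

*Proof of theorem 3.2(b).* By part (a), only lower bounds are needed. For an arc $A$ of the cycle, let $A_t:=\{k:G_t(k)\in A\}$, so that $A_{t+1}=h_{t+1}^{-1}(A_t)$. The two ends of the arc move around the cycle at unit speed, except at the edge between $n$ and $0$. There an end is held up for $\Gamma$ periods, where $\mathbb P\{\Gamma=j\}=qp^j$ for $j\ge0$. The delays are independent and have variance $p/q^2$. Delays of one end lengthen the arc, and delays of the other shorten it. The two kinds alternate until the ends meet, after which $A_t$ is empty or is the whole cycle.

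A lap takes $n+1+\Gamma$ periods. In $uK_n$ periods, each end therefore completes $(1+o(1))uK_n/n$ laps unless the ends meet first, and

$$2\cdot\frac{uK_n}{n}\cdot\frac p{q^2}\cdot\frac1{(n+1)^2}\to2u .$$

Suppose that $|A|/(n+1)\to w\in(0,1)$. By Donsker's theorem and the law of large numbers for the lap times, $|A_{\lfloor uK_n\rfloor}|/(n+1)$ converges to a Brownian motion with variance $2$, started at $w$ and absorbed at $0$ and $1$. The absorption time converges jointly, and the position of $A$ is irrelevant.

Divide the cycle into $k$ nearly equal arcs. If $T^*\le t$, then $A_t$ is the whole cycle for one of them. Hence

$$\limsup\mathbb P\{T^*\le sK_n\}\le k\,\big(1/k-v(1/k,s)\big).$$

The right side tends to $1-\Psi(s)$ as $k\to\infty$. This proves the first equality, and Fatou's lemma gives the second.

For the third, take $s\ge1$. The absorbed Brownian motion started in $[1/3,2/3]$ lies in that interval at time $s$ with probability at least $2ce^{-\pi^2s}$, for an absolute constant $c>0$. So for large $n$, any arc with relative size in $[1/3,2/3]$ has relative size in that interval again after $\lfloor sK_n\rfloor$ periods with probability at least $ce^{-\pi^2s}$. By the Markov property,

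$$\mathbb P\{T^*>i\lfloor sK_n\rfloor\}\ge(ce^{-\pi^2s})^i\qquad(i\ge1).$$

Thus $\liminf K_n\ln\gamma^*\ge-\pi^2+s^{-1}\ln c$, and we let $s\to\infty$.

Finally, replace $\nu$ by $(1-n^{-4})\nu+n^{-4}\nu'$, where $\nu'$ has full support and $\nu'([0,x))=p$. This preserves $p$ and $H$ and multiplies $K$ by $1+o(1)$. The new value of $\mathbb P\{T^*>t\}$ is at least $(1-n^{-4})^t$ times the old one. Since $K_nn^{-4}\to0$, all three lower bounds survive. $\square$

*Proof of corollary 3.1.* On $\mathscr M_n$ we have $K\le K_n$, and $K_n\sim q^2n^3/p$. Take any sequence of models from the classes $\mathscr M_n$. Along a subsequence with bounded $m$, theorem 3.1 gives $\mathbb ET^*=O(n)$. Along a subsequence with $m\to\infty$, theorem 3.2(a) applies. The lower bound is theorem 3.2(b). $\square$

**Lemma 5.6.** *Fix $p$. For large $n$, the aging model has an eigenvalue $\lambda=e^z$ with eigenfunction $\chi(k)=\lambda^{-k}$ on the cycle, where*

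$$z=\frac{2\pi i}n+O(n^{-2}),\qquad \alpha:=-\operatorname{Re}z=\frac{2\pi^2+o(1)}{K_n}.$$

*In particular, $|\chi|\to1$ uniformly, $\chi(n)\to1$, and $\int\chi\,d\mu=0$.*

*Proof.* The equation $Q\chi=\lambda\chi$ holds automatically at $k\ge1$. At $k=0$ it reads $p+q\lambda^{-n}=\lambda$, which holds if

$$nz+\ln\frac{e^z-p}q=2\pi i .$$

The implicit function theorem, in the variables $nz$ and $1/n$, gives a solution with $nz=2\pi i+O(1/n)$. The logarithm equals $z/q-pz^2/(2q^2)+O(|z|^3)$. Taking real parts gives

$$(n+1/q)\,\alpha=\frac{2\pi^2p}{q^2n^2}+O(n^{-3}).$$

The remaining claims follow from these estimates and $\lambda\ne1$. $\square$

*Proof of proposition 3.1.* Let $\tilde G_t$ be the composition of $t$ of the random maps, and put $k:=\lfloor n/2\rfloor$. Since $\chi(k)\to-1$,

$$(2+o(1))e^{-\alpha t}=\big|\mathbb E\chi(\tilde G_t(0))-\mathbb E\chi(\tilde G_t(k))\big|\le(2+o(1))\,\mathbb P\{\tilde G_t(0)\ne\tilde G_t(k)\},$$

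with errors uniform in $t$. CFTP cannot stop while these two values differ. Summing over $t\ge0$ completes the proof. $\square$

*Proof of theorem 3.3.* For (a), the number of calls is the largest of $N$ look-back times. By theorem 3.1 and a union bound, it exceeds $7K_nj$ with probability at most $\min\{1,N2^{-j}\}$. The sum of these bounds over $j\ge0$ is at most $\log_2N+3$.

For (b), alter the aging model by setting $g(\phi,u)=0$ when $u\le\epsilon$, and call such a shock a recession. The altered model is in $\mathscr M_n$ and has the same $x$ and $\nu$. Write $\Pi^\epsilon$ for its joint stationary distribution, so that $\Pi^0=\mu^{\otimes N}$. We claim that, for $n$ large in terms of $p$ only, there is an $\epsilon$ with

$$\epsilon\le\frac{15\alpha}{\ln N}\le\frac{300}{K_n\ln N}\qquad\text{and}\qquad\|\Pi^\epsilon-\Pi^0\|\ge\frac15 .\tag{6}$$

In the stationary altered model, the number of periods since the last recession equals $t$ with probability $\epsilon(1-\epsilon)^t$. Immediately after a recession, every copy is at $0$ or $n$. Condition on $t$ and on these states. The current states $\Phi^1,\ldots,\Phi^N$ are then independent, and each $\chi(\Phi^i)$ has mean $\lambda^t(1+o(1))$, uniformly in $i$ and $t$. Under $\Pi^0$ the $\chi(\Phi^i)$ are independent with mean zero.

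Suppose first that $2\le N<1600$. Take $\epsilon:=1-e^{-2\alpha}\le2\alpha\le15\alpha/\ln N$, and let $f:=\operatorname{Re}\big(\chi(\Phi^1)\overline{\chi(\Phi^2)}\big)$. Its mean under $\Pi^0$ is zero. Its mean under $\Pi^\epsilon$ is

$$(1+o(1))\sum_{t\ge0}\epsilon(1-\epsilon)^{2t}=\frac12+o(1).$$

Since $|f|\le1+o(1)$, the total variation distance is at least $1/4-o(1)$.

Suppose next that $N\ge1600$. Take $\epsilon:=4\alpha/\ln N$, and let

$$\bar\chi:=\frac1N\sum_i\chi(\Phi^i),\qquad E:=\{|\bar\chi|>0.45\,N^{-1/4}\}.$$

For large $n$, the variance of $\bar\chi$ is at most $1.1/N$, both under $\Pi^0$ and conditionally under $\Pi^\epsilon$. Chebyshev's inequality gives $\Pi^0(E)\le0.14$. If $t\le1/\epsilon$, the conditional mean of $\bar\chi$ has modulus at least $0.9e^{-\alpha t}\ge0.9N^{-1/4}$, so $E$ has conditional probability at least $0.86$. The event $t\le1/\epsilon$ has probability at least $1-1/e$. Hence $\Pi^\epsilon(E)\ge0.54$, and (6) holds in this case too.

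Now run the sampler on both models, with the same internal randomness and the same uniforms in successive calls. Let $D$ be its number of calls on the aging model. The two outputs agree unless one of these $D$ calls has $U\le\epsilon$. Each uniform is independent of the decision to make the call, so this has probability at most $\epsilon\,\mathbb ED$. By the triangle inequality,

$$\frac15\le\frac1{20}+\epsilon\,\mathbb ED+\frac1{20}.$$

Together with (6), this gives $\mathbb ED\ge K_n\ln N/3000$. $\square$

## References

[1] Aldous, D., Fill, J. A., 2002. Reversible Markov Chains and Random Walks on Graphs. Unfinished monograph.

[2] Aldous, D. J., Thorisson, H., 1993. Shift-coupling. Stochastic Processes and their Applications 44, 1–14.

[3] Asmussen, S., Glynn, P. W., Thorisson, H., 1992. Stationarity detection in the initial transient problem. ACM Transactions on Modeling and Computer Simulation 2, 130–157.

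[4] Baxendale, P. H., 2005. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Annals of Applied Probability 15, 700–738.

[5] Bednorz, W., 2013. The Kendall's theorem and its application to the geometric ergodicity of Markov chains. arXiv:1301.1481.

[6] Cox, J. T., 1989. Coalescing random walks and voter model consensus times on the torus in $\mathbb Z^d$. Annals of Probability 17, 1333–1366.

[7] Harris, T. E., 1960. A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society 56, 13–20.

[8] Hopenhayn, H. A., 1992. Entry, exit and firm dynamics in long run equilibrium. Econometrica 60, 1127–1150.

[9] Jerison, D. C., 2019. Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

[10] Kamihigashi, T., Stachurski, J., 2013. Exact sampling from the stationary distribution of entry-exit models. RIEB Discussion Paper DP2013-03, Kobe University.

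[11] Kamihigashi, T., Stachurski, J., 2015. Perfect simulation for models of industry dynamics. Journal of Mathematical Economics 56, 9–14.

[12] Propp, J. G., Wilson, D. B., 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures and Algorithms 9, 223–252.

[13] Wilson, D. B., 2003. Mixing time of the Rudvalis shuffle. Electronic Communications in Probability 8, 77–85.

[14] Zhou, X., 2008. Stepping-stone model with circular Brownian migration. Canadian Mathematical Bulletin 51, 146–160. arXiv:math/0509383.
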